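# The largest variance gain from resampling from the past in stationary MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much variance can be saved by restarting a Markov chain from states that it has already visited. The chain starts in stationarity and need not be reversible, the restarts do not depend on the simulated values, and the benchmark is the best weighted average along a plain run. For the algorithm of Atchadé (2006) with its recommended schedules, the largest gain over all kernels and square integrable functions tends to $1/\sin^2 1=1.412\ldots$ as the run length grows. The plain run must be $\pi^2/4$ times as long to cancel the gain in this limit. Explicit Gaussian autoregressions, which depend on the run length, attain both constants. For arbitrary restart patterns and real weights we identify the best constant through an extremal problem for polynomials, and show that it lies between $5/3$ and $1.82$.

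*Key words:* Monte Carlo methods, Resampling, Non-reversible Markov chains, Tree-indexed Markov chains, Variance lower bounds

## 1 Introduction

A Markov chain Monte Carlo (MCMC) sampler that has run for a while holds an approximate sample from its target. Atchadé (2006) proposed to exploit this by sending the chain, at prescribed times, to a uniformly chosen point of its own history. He gave conditions under which the limit distribution is preserved, and reported efficiency gains of about 50 and 100 in two Bayesian applications. How large can the gain be?

Earlier work gives partial answers. Atchadé (2010) showed that the related equi-energy sampler has an asymptotic variance at least as large as that of its limiting kernel. That comparison is with an ideal sampler, not with the chain that one started from. A run with restarts is also a Markov chain indexed by a tree (Benjamini and Peres, 1994). For reversible kernels, Rohe (2019) computed the variance of averages over trees, and Roch and Rohe (2018) studied optimal weights. The closest result to ours is due to Weibel (2025). For a stationary reversible chain with a compact transition operator, he proved that the path minimizes the variance of the equally weighted average among trees of a given size. This supports the preference for one long run (Geyer, 1992). It does not cover resampling from the past, which counts some states several times, nor non-reversible kernels such as systematic scan Gibbs samplers.

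We answer the question for all kernels. We assume that the chain starts in stationarity and that the restarts are chosen without looking at the simulated values. Both restrictions matter: see Section 4.3 for the first, and the large gains from state-dependent splitting in Webber, Aristoff and Simpson (2020) for the second.

It turns out that resampling can help. For suitable non-reversible chains, Atchadé's algorithm beats every weighted average along a plain run of the same length. But the gain is small. With the schedules he recommends, and against a plain run $\kappa$ times as long, the largest variance ratio converges to
$$\frac1{\sin^2\sqrt\kappa},\qquad 0<\kappa\le\frac{\pi^2}{4}.$$
This comes from a finite-sample inequality that holds for every tree, with no assumption on mixing. The competing weights on the plain run are explicit and do not depend on the kernel or the function.

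The proofs use a martingale decomposition and a pair of polynomials generated by a product of rotations. Such pairs are familiar from pulse design in magnetic resonance (Pauly et al., 1991) and from the $SU(2)$ nonlinear Fourier transform (Alexis, Mnatsakanyan and Thiele, 2024). The link between best linear estimates of a mean and extremal polynomials is classical (Grenander and Szegő, 1958). We prove the facts that we need about these polynomials.

Section 2 treats Atchadé's algorithm and Section 3 treats general schemes. The extremal chains are described in Section 4. Section 5 contains the proofs.

## 2 Resampling from the past

Let $P$ be a transition kernel with invariant distribution $\Pi$, and let $f\in L^2(\Pi)$ be real valued. Fix integers $1\le a_1<a_2<\cdots$. We start the clock at the end of the burn-in and take $X_0\sim\Pi$. If $t$ is one of the $a_k$, then $X_t$ is a copy of $X_j$, with $j$ uniform on $\{0,\dots,t-1\}$. Otherwise $X_t\sim P(X_{t-1},\cdot)$. The estimate of $\Pi(f)$ is
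$$\hat f_n=\frac1{n+1}\sum_{t=0}^n f(X_t).$$

Let $(Y_t)$ be the plain stationary chain, and let $\tilde f_n$ be the ordinary average of $f(Y_0),\dots,f(Y_n)$. For a finite real sequence $W$, write $W[f]=\sum_jW_jf(Y_j)$. Our benchmark is
$$\sigma_L^2=\sigma_L^2(P,f)=\min\Big\{\operatorname{Var}W[f]:\ W=(W_0,\dots,W_L),\ \sum_jW_j=1\Big\},$$
which is non-increasing in $L$. Allowing weights separates the effect of resampling from what reweighting alone can achieve.

A toy example shows where a gain can come from. Let the $\xi_t$ be independent standard normal variables, let $Y_t=(\xi_t,\dots,\xi_{t-n})$, and put
$$f(Y_t)=\xi_t+\frac1n\sum_{j=1}^n\xi_{t-j}.$$
The autocovariance at lag $1\le j\le n$ is $(2n-j)/n^2$, so $n\operatorname{Var}\tilde f_n\to8/3$. In the plain run, each $\xi_t$ pushes all the later values in its own direction. With resampling, most states have few descendants and this effect disappears. Lemmas 5.4 and 5.5 below give $\limsup n\operatorname{Var}\hat f_n\le2$ for the schedules that we now introduce.

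### 2.1 Theoretical discussion

**Assumption (S):** *$a_k/k\to\infty$ and $a_{k+1}/a_k\to1$.*

This includes the schedules $a_k=\lceil b_1+b_2k^\alpha\rceil$, $\alpha>1$, recommended by Atchadé (2006).

**Theorem 2.1.** *Assume (S) and $X_0\sim\Pi$. For every $\kappa>0$,*
$$\lim_{n\to\infty}\ \sup_{(P,\Pi,f)}\ \frac{\sigma^2_{\lfloor\kappa n\rfloor}(P,f)}{\operatorname{Var}\hat f_n}=\frac1{\sin^2\big(\min\{\sqrt\kappa,\pi/2\}\big)}.\tag{1}$$
*The supremum is over all kernels $P$ with an invariant distribution $\Pi$ and all $f\in L^2(\Pi)$, with $0/0=0$. The limit is the same if the supremum is restricted to the geometrically ergodic Gaussian chains of Section 4.1.*

*Proof.* See Section 5.2. ∎

At equal length the limit is $1/\sin^21$. It exceeds one exactly when $\kappa<\pi^2/4$. It does not depend on the schedule, so tuning $\alpha$ cannot improve it.

## 3 Other resampling schemes

One might hope to do better with other schedules, non-uniform resampling, or weights. The following framework covers all three.

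Let $T$ be a finite tree with root $o$. Write $|v|$ for the depth of a vertex $v$, and $h$ for the height of $T$. Draw $X_o\sim\Pi$. Then draw the state of each other vertex by an independent application of $P$ to the state of its parent. Each edge thus costs one transition. Given real weights $w_v$ with sum one, put
$$\hat f=\sum_{v\in T}w_vf(X_v),\qquad\mu_d=\sum_{|v|=d}w_v.$$
The *spread* $s\le h$ is the difference between the largest and the smallest depth of a vertex with non-zero weight.

A *blind scheme* first chooses $(T,w)$, possibly at random, and then simulates the states as above. Since $\mathbb E(\hat f\mid T,w)=\Pi(f)$, its mean square error is $\mathbb E\operatorname{Var}(\hat f\mid T,w)$. Lower bounds for fixed $(T,w)$ therefore extend to blind schemes.

The algorithm of Section 2 is a blind scheme for every schedule. A transition adds a vertex, a resampling step returns to an existing vertex, and $w_v$ is the fraction of time spent at $v$. Resampling from an auxiliary process (Atchadé, 2006, Section 3) is also blind when the two chains share their kernel, target and starting point. Non-constant importance weights are outside this framework.

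### 3.1 Theoretical discussion

We identify a finite sequence with its generating polynomial and write $*$ for convolution. The symbol $\oint$ denotes the average over the unit circle.

**Theorem 3.1.** *Let $n\ge2$, $m\ge1$ and*
$$\phi=\min\Big\{m\arccos\big((1-1/n)^{1/(2m)}\big),\ \pi/2\Big\}.$$
*Then $\phi\ge\min\{\sqrt{m/n},\pi/2\}$. There is a probability vector $K=(K_0,\dots,K_{m-1})$, depending only on $m$ and $n$, with the following property. For every $(T,w)$ with at most $n$ edges and every $(P,\Pi,f)$,*
$$\operatorname{Var}\hat f\ \ge\ \sin^2\phi\ \operatorname{Var}\,(\mu*K)[f]\ \ge\ \sin^2\phi\ \sigma^2_{s+m-1}.\tag{2}$$
*Whenever $\phi<\pi/2$, the three terms are equal and positive for a Gaussian autoregression on the star with $n$ leaves of weight $1/n$.*

*Proof.* See Section 5.1. ∎

In particular, a weighted plain run with $h+\lceil\pi^2n/4\rceil$ transitions is at least as accurate as $\hat f$, simultaneously for all $(P,\Pi,f)$.

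When $h=o(n)$, Theorem 3.1 bounds the gain at equal cost by $1/\sin^21+o(1)$. Tall trees with signed weights can gain a little more. Put $\beta_0=1$, and for $r\ge1$ put
$$\beta_r=\max\Big\{B(1)^2:\ B\in\mathbb R[z],\ \deg B\le r,\ \max_{|z|=1}|B|\le1,\ \oint\frac{|B|^2}{1-|B|^2}\le\frac1r\Big\}.\tag{3}$$

**Theorem 3.2.** *If $T$ has $n$ edges and height $h$, then for all weights and all $(P,\Pi,f)$,*
$$\operatorname{Var}\hat f\ge\beta_{n-h}\,\sigma_n^2.\tag{4}$$
*For each $r$, the constant $\beta_r$ is the largest one valid for all trees with $n-h=r$ and all real weights, even among the Gaussian chains of Section 4.1. Moreover, $\beta_r\ge3-\sqrt6$ for all $r$, and $\beta_r<3/5$ for $r\ge50$.*

*Proof.* See Section 5.3. ∎

The supremum of the gain over all blind schemes at equal cost is therefore $1/\inf_r\beta_r$. It lies between $5/3$ and $1+\sqrt{2/3}<1.82$.

Under positive correlations, the plain run needs no weights.

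**Theorem 3.3.** *Suppose that $T$ has at most $n$ edges, where $n\geq2$, that $w\ge0$, and that all autocovariances of $(f(Y_t))$ are non-negative. Then*
$$\operatorname{Var}\tilde f_n\le\frac32\Big(1+\frac h{n+1}\Big)^2\operatorname{Var}\hat f\le6\operatorname{Var}\hat f.$$
*For the algorithm of Section 2 under (S), the supremum of $\operatorname{Var}\tilde f_n/\operatorname{Var}\hat f_n$ over such $(P,\Pi,f)$ lies between $1/\sin^21-o(1)$ and $3/2+o(1)$.*

*Proof.* See Section 5.4. ∎

## 4 Examples

### 4.1 Gaussian linear chains

Let $p,q$ be real polynomials, where $q$ has no zero in the closed unit disc. Write $c(z)=p(z)/q(z)=\sum_{j\ge0}c_jz^j$. Let $(Z_t)$ be the stationary solution of $\sum_jq_jZ_{t-j}=\xi_t$, with independent standard normal $\xi_t$. Take $Y_t=(Z_t,\dots,Z_{t-k})$ with $k=\max(\deg p,\deg q)$, and
$$f(Y_t)=\sum_jp_jZ_{t-j}=\sum_{j\ge0}c_j\xi_{t-j}.$$
We call this the *Gaussian chain with transfer function $c$*. It is a stable, controllable linear state space model. It is therefore irreducible, aperiodic and $V$-uniformly ergodic (Meyn and Tweedie, 1993, Section 16.5), which is Assumption (A) of Atchadé (2006).

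To run this chain on $T$, give the root an infinite line of ancestors, at depths $-1,-2,\dots$. Attach an independent standard normal $\xi_u$ to each vertex $u$ of the extended tree. Write $v\succeq u$ if $v$ is $u$ or one of its descendants. Then $f(X_v)=\sum_{u\preceq v}c_{|v|-|u|}\xi_u$, and so
$$\operatorname{Var}\hat f=\sum_u\gamma_u^2,\quad\text{where }\gamma_u=\sum_{v\in T,\ v\succeq u}w_vc_{|v|-|u|};\qquad\operatorname{Var}W[f]=\oint|W|^2|c|^2.\tag{5}$$

### 4.2 The extremal chain

For $0<\theta<\pi/2$ and $m\ge1$, define real polynomials $A,B$ of degree at most $m-1$ by
$$\begin{pmatrix}A(z)\\B(z)\end{pmatrix}=M(z)^m\begin{pmatrix}1\\0\end{pmatrix},\qquad M(z)=\begin{pmatrix}\cos\theta&-z\sin\theta\\\sin\theta&z\cos\theta\end{pmatrix}.\tag{6}$$
In Theorem 3.1 we take $\theta=\phi/m$. The window is $K=B/B(1)$, and the extremal chain has transfer function $1/A$. The same chain attains the limit in Theorem 2.1 when $\kappa<\pi^2/4$.

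For $m=n=2$, this is a first order autoregression with coefficient $\lambda=\sqrt2-1$. The variance ratio between the mean of two siblings and the mean of two consecutive states is $(1+\lambda^2)/(1+\lambda)=2\sqrt2-2=\sin^2\phi$. For $m\approx\kappa n$ with $\kappa<\pi^2/4$, the chain resembles the toy example: $c_0\approx1$, and the other coefficients are $O(1/n)$.

### 4.3 The reported gains and the role of stationarity

The factors 50 and 100 in Atchadé (2006) come from a lag-window estimate of the inefficiency. That estimate is designed for stationary series, and the resampled output is not one. We have not rerun those experiments. Theorem 3.2 shows, however, that from a stationary start no such factor can be the variance ratio against the best weighted plain run of the same cost. Theorem 3.3 gives the same conclusion for the ordinary average when the autocorrelations are non-negative.

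Without a stationary start there is no universal bound. Let the chain move from $x$ to one of two absorbing states with equal probabilities, and let $\Pi$ be uniform on those two states. Let $f=\pm1$ on them and $f(x)=1$. From $x$, every weighted plain run has mean square error $W_0^2+(1-W_0)^2\ge1/2$. In contrast, $n$ restarts from $x$ achieve $1/n$.

## 5 Proofs of Theorems 2.1 and 3.1–3.3

We begin with Theorem 3.1. Throughout, we subtract a constant from $f$ so that $\Pi(f)=0$. For $0\le d\le h$, let $N_d$ be the number of vertices at depth $d$. Put $N_d=1$ for $d<0$.

### 5.1 Proof of Theorem 3.1

Call a real polynomial $B$ *admissible for $T$* if $|B|\le1$ on the unit circle and
$$\sum_{d\in\mathbb Z}|(B*H)_d|^2\le\sum_{d\le h}\frac{|H_d|^2}{N_d}\tag{7}$$
for every square summable sequence $(H_d)_{d\in\mathbb Z}$ in a Hilbert space that vanishes for $d>h$. We write $H(z)=\sum_dH_dz^d$, with values in the complexified space.

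**Lemma 5.1.** *If $B$ is admissible for $T$, then $\operatorname{Var}\,(\mu*B)[f]\le\operatorname{Var}\hat f$.*

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(\Pi)$, on which $P$ is a contraction. Put
$$|g|^2=\|g\|^2-\|Pg\|^2,\qquad R(g)=\lim_{j\to\infty}\|P^jg\|^2.$$
The seminorm $|\cdot|$ defines a Hilbert space after taking a quotient and completing. By telescoping, $\|g\|^2=R(g)+\sum_{j\ge0}|P^jg|^2$.

For $u\in T$, let $g_u=\sum_{v\succeq u}w_vP^{|v|-|u|}f$, and let $u^-$ be the parent of $u$. Telescoping along each ancestral line gives
$$\hat f=g_o(X_o)+\sum_{u\ne o}\big(g_u(X_u)-Pg_u(X_{u^-})\big).$$
If parents are listed before their children, these terms are martingale differences. Each $X_u$ has law $\Pi$, so
$$\operatorname{Var}\hat f=R(g_o)+\sum_{j\ge0}|P^jg_o|^2+\sum_{u\ne o}|g_u|^2.\tag{8}$$
This identity does not use the normalization of the weights.

For $d\in\mathbb Z$, put $H_d=\sum_{j\ge d}\mu_jP^{j-d}f$, where $\mu_j=0$ outside $[0,h]$. Then $H_d=P^{-d}g_o$ for $d\le0$, and $H_d=\sum_{|u|=d}g_u$ for $d\ge0$. The Cauchy–Schwarz inequality on each level gives
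$$\operatorname{Var}\hat f\ge R(H_0)+\sum_{d\le h}|H_d|^2/N_d.$$
Replacing $\mu$ by $\mu*B$ replaces $H$ by $B*H$, and $H_0$ by $B(P)H_0$. Hence (8), applied to a path, gives
$$\operatorname{Var}\,(\mu*B)[f]=R(B(P)H_0)+\sum_d|(B*H)_d|^2.$$
The inequality of von Neumann (1951) states that $\|B(P)\|\le\max_{|z|=1}|B(z)|$ for any Hilbert space contraction $P$. Since $B(P)$ commutes with $P$, we get $R(B(P)H_0)\le R(H_0)$. Now apply (7). ∎

**Lemma 5.2.** *Let $A,B$ be real polynomials with $|A|^2+|B|^2=1$ on the unit circle and $A(0)^2\ge1-1/n$. Then $B$ is admissible for every tree with at most $n$ edges.*

*Proof.* If the tree has no edge, (7) follows from Parseval's identity. Otherwise we may assume that it has exactly $n$ edges, because the hypothesis persists when $n$ decreases.

First let $H$ vanish for $d>k$. The coefficient of $z^k$ in $A(1/z)H(z)$ is $A(0)H_k$. Therefore
$$\sum_d|H_d|^2-\sum_d|(B*H)_d|^2=\oint|A(1/z)H(z)|^2\ge(1-1/n)|H_k|^2,$$
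that is,
$$\sum_d|(B*H)_d|^2\le\sum_{d<k}|H_d|^2+|H_k|^2/n.\tag{9}$$

Now let $H$ be as in (7). For $1\le k\le h$, let $H^{(k)}$ agree with $H$ for $d\le0$, equal $(n/N_k)H_k$ at $d=k$, and vanish elsewhere. Since $\sum_{k=1}^hN_k=n$, we have the convex combination $H=\sum_k(N_k/n)H^{(k)}$. Convexity and (9) give
$$\sum_d|(B*H)_d|^2\le\sum_{k=1}^h\frac{N_k}n\Big(\sum_{d\le0}|H_d|^2+\frac n{N_k^2}|H_k|^2\Big),$$
which is (7). ∎

**Lemma 5.3.** *Let $A,B$ be given by (6), with $m\theta\le\pi/2$.*

*(i) On the unit circle, $|A|^2+|B|^2=1$. Also $A(0)=\cos^m\theta$, $A(1)=\cos m\theta$, $B(1)=\sin m\theta$, and the coefficients $B_0,\dots,B_{m-1}$ are positive.*

*Suppose further that $m\theta<\pi/2$, and put $J=\tan\theta\,\tan m\theta$.*

*(ii) $A$ has no zero in the closed unit disc.*

*(iii) For every complex polynomial $W$ of degree at most $m-1$,*
$$\oint\frac{|W|^2}{|A|^2}\ge\frac{J\,|W(1)|^2}{\sin^2m\theta},$$
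*with equality for $W=B$.*

*(iv) The coefficients of $c=1/A$ satisfy $\sum_{j\ge0}c_j^2=1+J$, and $|c_j|\le J$ for $j\ge1$.*

*Proof.* (i) The matrix $M(z)$ is unitary on the circle, $M(1)$ is a rotation by $\theta$, and $M(0)$ is triangular. This proves the identities.

To find $B_j$, expand the matrix product over index sequences of length $m+1$ that start at 1 and end at 2. A sequence contributes to $z^j$ if it has $j+1$ entries equal to 2. There are $\binom ji\binom{m-1-j}i$ such sequences with $2i+1$ changes of index. Hence
$$B_j=\sin\theta\cos^{m-1}\theta\sum_{i\ge0}(-1)^i\binom ji\binom{m-1-j}i\tan^{2i}\theta.$$
For $m\ge2$ we have $\tan\theta\le\tan(\pi/2m)\le\pi/(2m-2)$. The modulus of each term is thus at most $((m-1)\tan\theta/2)^2<1$ times that of the preceding term, and $B_j>0$. The case $m=1$ is immediate.

(ii) Fix $|z|\le1$ and write $(x_k,y_k)^\top=M(z)^k(1,0)^\top$. Suppose that $k<m$, $x_k\ne0$ and $|y_k|\le|x_k|\tan k\theta$. These conditions hold for $k=0$. Then
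$$|x_{k+1}|\ge|x_k|(\cos\theta-\sin\theta\tan k\theta)>0,\qquad|y_{k+1}|\le|x_k|(\sin\theta+\cos\theta\tan k\theta).$$
So $|y_{k+1}|\le|x_{k+1}|\tan(k+1)\theta$, and by induction $A(z)=x_m\ne0$.

(iii) On the circle, $M^m$ is unitary with determinant $z^m$, so its lower right entry is $z^m\bar A$. By the Cayley–Hamilton theorem, $M^m=\alpha M+\alpha'I$ for scalars depending on $z$. Thus $B=\alpha\sin\theta$ and $A-z^m\bar A=\alpha(1-z)\cos\theta$. It follows that
$$(1-z)\frac B{|A|^2}=\tan\theta\Big(\frac1{\bar A}-\frac{z^m}A\Big).$$
Let $\eta_j$ be the Fourier coefficients of $B/|A|^2$. By (ii), the difference $\eta_j-\eta_{j-1}$ equals $c_{-j}\tan\theta$ for $j\le0$, and vanishes for $1\le j\le m-1$. Summing from $-\infty$ gives
$$\eta_0=\dots=\eta_{m-1}=\frac{\tan\theta}{A(1)}=\frac J{\sin m\theta}.$$
Consequently $\oint\bar WB/|A|^2=\overline{W(1)}\,J/\sin m\theta$. Taking $W=B$ gives $\oint|B|^2/|A|^2=J$. The inequality now follows from Cauchy–Schwarz.

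(iv) Integrating $|A|^{-2}=1+|B|^2/|A|^2$ gives the first claim. Multiplying the same identity by $\bar A$ gives $1/A=\bar A+\bar A|B|^2/|A|^2$. The function $\bar A$ has no positive frequencies and $|A|\le1$. So $|c_j|\le\oint|B|^2/|A|^2=J$ for $j\ge1$. ∎

*Proof of Theorem 3.1.* For $\theta_0=(mn)^{-1/2}$, we have $\cos^{2m}\theta_0\ge(1-\theta_0^2)^m\ge1-1/n$. This proves the lower bound on $\phi$.

Take $\theta=\phi/m$ in (6). Then $A(0)^2\ge1-1/n$, and $K=B/\sin\phi$ is a probability vector. Lemmas 5.1 and 5.2 give the first inequality in (2). The sequence $\mu*K$ sums to one and is supported on $s+m$ consecutive integers. Stationarity then gives the second inequality.

Suppose $\phi<\pi/2$, and use the Gaussian chain with $c=1/A$. Now $c_0^2(1-1/n)=1$. For the star we have $s=0$, and (5) and Lemma 5.3 give
$$\operatorname{Var}\hat f=\frac{c_0^2}n+\sum_{j\ge1}c_j^2=J,\qquad\sigma^2_{m-1}=\frac J{\sin^2\phi}.\tag{10}$$
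So equality holds throughout (2). ∎

### 5.2 Proof of Theorem 2.1

**Lemma 5.4.** *Assume (S), and let $(T,w)$ be generated by the algorithm of Section 2 up to time $n$. Then $\mathbb Eh=o(n)$ and $\mathbb E\sum_vw_v^2=(1+o(1))/n$.*

*Proof.* Let $D_t$ be the depth of the vertex occupied at time $t$. Put $a_0=0$ and $\ell_k=a_{k+1}-a_k$. For $a_k\le t<a_{k+1}$ we have $D_t=D_{a_k}+t-a_k$. Uniform resampling gives $a_k\mathbb ED_{a_k}=\sum_{t<a_k}\mathbb ED_t$. Together these yield
$$\mathbb ED_{a_{k+1}}=\mathbb ED_{a_k}+\frac{\ell_k(\ell_k-1)}{2a_{k+1}}.$$
By (S), $\ell_k=o(a_k)$, so the last term is $o(\ell_k)$. Hence $\mathbb ED_{a_k}=o(a_k)$ and $\mathbb ED_t=o(t)$. Every depth from $0$ to $h$ is visited, so $h^2/2\le\sum_{t\le n}D_t$. Therefore $\mathbb Eh^2=o(n^2)$.

Next, let $Q_t$ be the sum over vertices of the squared number of visits at times $0,\dots,t-1$. Then $Q_1=1$. A transition increases $Q_t$ by one. A resampling step at time $t$ increases it by $1+2Q_t/t$ in conditional mean. So $\mathbb EQ_t-t$ changes only at resampling steps. Its value $\delta_k$ after the $k$th such step satisfies
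$$\delta_0=0,\qquad\delta_k=(1+2/a_k)\delta_{k-1}+2.$$
If $a_k\ge4k$, $C\ge4$ and $\delta_{k-1}\le C(k-1)$, then $\delta_k\le Ck$. Thus $\delta_k=O(k)$. There are $o(n)$ resampling steps up to time $n$, so $\mathbb EQ_{n+1}=n+o(n)$. Finally, $\sum_vw_v^2=Q_{n+1}/(n+1)^2$. ∎

**Lemma 5.5.** *Consider a Gaussian chain with $|c_j|\le\varepsilon$ for $j\ge1$. For any tree with non-negative weights,*
$$\operatorname{Var}\hat f\le c_0^2\sum_vw_v^2+2|c_0|\,\varepsilon\Big(h\sum_vw_v^2\Big)^{1/2}+\sum_{j\ge1}c_j^2.$$

*Proof.* In (5), write $\gamma_u=c_0w_u+\rho_u$, with $w_u=0$ outside $T$. The variable $\sum_u\rho_u\xi_u$ is a convex combination of the variables $f(X_v)-c_0\xi_v$. Each of these has variance $\sum_{j\ge1}c_j^2$, so $\sum_u\rho_u^2\le\sum_{j\ge1}c_j^2$.

Vertices of the same depth have disjoint sets of descendants, so $\sum_{|u|=d}|\rho_u|\le\varepsilon$. Also $\rho_u=0$ at depth $h$. Hence $\sum_{u\in T}\rho_u^2\le h\varepsilon^2$. Expand $\sum_u\gamma_u^2$ and apply Cauchy–Schwarz to the cross term. ∎

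*Proof of Theorem 2.1.* Fix $0<\epsilon<\kappa$, and put $m=\lfloor\kappa n\rfloor-\lfloor\epsilon n\rfloor+1\ge(\kappa-\epsilon)n$. If $h\le\epsilon n$, then $s+m-1\le\lfloor\kappa n\rfloor$. Conditioning on $(T,w)$ and using Theorem 3.1, we get
$$\operatorname{Var}\hat f_n\ge\Pr(h\le\epsilon n)\,\sin^2\big(\min\{\sqrt{\kappa-\epsilon},\pi/2\}\big)\,\sigma^2_{\lfloor\kappa n\rfloor}.$$
The probability does not depend on $(P,\Pi,f)$, and it tends to one by Lemma 5.4. Letting $n\to\infty$ and then $\epsilon\to0$ proves the upper bound in (1).

For the lower bound, first let $\kappa<\pi^2/4$. Put $m=\lfloor\kappa n\rfloor+1$, and define $\theta$ by $\cos^{2m}\theta=1-1/n$. Then $m\theta^2\sim1/n$, so $m\theta\to\sqrt\kappa<\pi/2$ and $nJ\to\tan(\sqrt\kappa)/\sqrt\kappa$. For large $n$, use the Gaussian chain with $c=1/A$. By Lemma 5.3(iv), we may apply Lemma 5.5 with $\varepsilon=J$. Take expectations, and use Cauchy–Schwarz, Lemma 5.4 and (10). This gives
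$$\operatorname{Var}\hat f_n\le\frac{c_0^2}n+\sum_{j\ge1}c_j^2+o(1/n)=(1+o(1))J.$$
Since $\sigma^2_{\lfloor\kappa n\rfloor}=J/\sin^2m\theta$, the lower bound follows.

Now let $\kappa\ge\pi^2/4$, and take $c(z)=1/(1-\lambda z)$ with $0<\lambda<1$. Summing the entries of the tridiagonal inverse covariance matrix gives
$$\sigma_L^2=\frac{\Pi(f^2)}{1+L(1-\lambda)/(1+\lambda)}.$$
By convexity, $\operatorname{Var}\hat f_n\le\Pi(f^2)$. Letting $\lambda\uparrow1$ shows that the supremum in (1) is at least one for every $n$. ∎

### 5.3 Proof of Theorem 3.2

If $r=n-h=0$, the tree is a path and the claims follow from the definition of $\sigma_n^2$. Let $r\ge1$. The feasible set in (3) is bounded, and it is closed by Fatou's lemma. Choose a maximizer $B$ with $B(1)>0$.

**Step 1: the inequality.** By Lemma 5.1, and since $\deg(\mu*B)\le n$, it suffices to show that $B$ is admissible. For $H$ as in (7), put
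$$\psi_d=(1-1/N_d)H_d\quad(1\le d\le h),\qquad D=\sum_{d=1}^h\langle\psi_d,H_d\rangle,\qquad E=\oint(1-|B|^2)|H(z)|^2.$$
Then (7) says that $D\le E$. By Parseval, Cauchy–Schwarz and (3),
$$D^2\le E\oint\frac{|\psi(z)|^2}{1-|B|^2}\le E\Big[\sum_d|\psi_d|^2+\frac1r\Big(\sum_d|\psi_d|\Big)^2\Big].$$
Since $\sum_{d=1}^h(N_d-1)=r$, Cauchy–Schwarz also gives
$$\Big(\sum_d|\psi_d|\Big)^2\le r\sum_d\frac{N_d-1}{N_d^2}|H_d|^2.$$
The bracket is therefore at most $D$. So $D\le E$, which proves (4).

**Step 2: the maximizer.** The non-negative trigonometric polynomial $1-|B|^2$ has an integrable reciprocal, so it has no zero on the circle. Put $G=1/(1-|B|^2)\ge1$. The integral constraint in (3) is an equality, since otherwise $B$ could be scaled up. So $\oint G=1+1/r$.

The partial derivative of that integral with respect to $B_j$ is $2\oint z^{-j}BG^2$. By the Lagrange condition, these derivatives are equal for $0\le j\le r$. Put
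$$I=\oint|B|^2G^2=\oint G^2-\oint G>0.$$
For a real polynomial $S$ with $\deg S\le r$ and $S(1)=1$, it follows that $\oint\bar SBG^2=I/B(1)$. Cauchy–Schwarz then gives
$$\oint|S|^2G^2\ge I/\beta_r.\tag{11}$$

**Step 3: sharpness.** Let the root have $r+1$ children. Of these, $r$ are leaves, and the remaining one begins a path that ends at depth $h\ge2$. This tree has $n=h+r$ edges.

For each $h$, choose $\Gamma(z)=\sum_{|k|<h}\Gamma_kz^k$ with real coefficients and $\Gamma_{1-h}\ne0$, such that $\Gamma\to G$ uniformly as $h\to\infty$. We take $h$ large enough that $|\Gamma|\ge1/2$ on the circle. For $0<\lambda<1$, put
$$q_\lambda(z)=\Big(\frac{1+\lambda z}{1+\lambda}\Big)^h,\qquad c(z)=\frac{z^{h-1}\Gamma(z)}{q_\lambda(z)}.$$
We use the Gaussian chain with this transfer function. Note that $c_0\ne0$.

Define $\mu$ by $\sum_j\mu_jz^{h-j}=q_\lambda(z)$, so that $\sum_j\mu_j=1$. Give each of the $r$ leaves at depth one the weight $\Gamma_0/((r+1)c_0)$. Choose the remaining weights so that the level sums are the $\mu_d$.

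In (5), the sum of the $\gamma_u$ at depth $d\le h$ is the coefficient of $z^{h-d}$ in $q_\lambda c$, namely $\Gamma_{1-d}$. At depth one, all $r+1$ terms of this sum equal $\Gamma_0/(r+1)$. Every other depth has a single vertex. Therefore
$$\operatorname{Var}\hat f=\oint|\Gamma|^2-\frac r{r+1}\Gamma_0^2.$$
This does not depend on $\lambda$, and it tends to $I$ as $h\to\infty$.

On the other hand,
$$\sigma_n^2=\min\Big\{\oint\frac{|W|^2|\Gamma|^2}{|q_\lambda|^2}:\ \deg W\le h+r,\ W(1)=1\Big\}\le\oint|\Gamma|^2.$$
Fix $h$. Since $|q_\lambda|\le1$ and $|\Gamma|\ge1/2$, the minimizers are bounded in $\lambda$. Along some sequence $\lambda\uparrow1$, they converge to a polynomial $W$. By Fatou's lemma,
$$\oint\frac{|W|^2|\Gamma|^2}{|q_1|^2}\le\liminf\sigma_n^2<\infty.$$
So $W$ vanishes to order at least $h$ at $-1$. That is, $W=q_1S$ with $\deg S\le r$ and $S(1)=1$. By (11), along this sequence,
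$$\liminf\sigma_n^2\ge\Big(\min_{|z|=1}\frac{|\Gamma|^2}{G^2}\Big)\frac I{\beta_r}.$$
Letting $h\to\infty$ shows that the constant in (4) cannot be increased.

**Step 4: the numerical bounds.** Let $m=r+1$ and $U(z)=m^{-1}\sum_{j<m}z^j$. Then
$$\oint|U|^2=\frac1m,\qquad\oint|U|^4=\frac{2m^2+1}{3m^3}.\tag{12}$$
In particular, $r\oint|U|^2\le1$ and $r\oint|U|^4\le2/3$. For $t=3-\sqrt6$ we obtain
$$r\oint\frac{t|U|^2}{1-t|U|^2}\le t+\frac23\cdot\frac{t^2}{1-t}=1.$$
Hence $\sqrt t\,U$ is feasible in (3), and $\beta_r\ge3-\sqrt6$.

Now suppose that $\beta_r\ge3/5$. After scaling down, there is a feasible polynomial $F$ with $\max_{|z|=1}|F|^2=|F(z_0)|^2=3/5$ for some $z_0$ on the circle. Put $W(z)=\sqrt{40/27}\,F(z_0z)$, so that $\max|W|^2=|W(1)|^2=8/9$. From here on, let $A,B$ be given by (6) with $m\theta=\arccos(1/3)$, so that $\sin^2m\theta=8/9$. The convexity of $-\log(1-x)$ and Lemma 5.3 give
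$$-\oint\log(1-|W|^2)\ge-\oint\log|A|^2+\oint\frac{|W|^2-|B|^2}{|A|^2}\ge-2m\log\cos\theta\ge m\theta^2.$$

For $0\le y\le1$, we have
$$1-\frac{3y}5\le\int_0^1\Big(1-\frac{8y}9\Big)^x\,dx=\frac{8y/9}{-\log(1-8y/9)}.$$
Indeed, the integral is concave in $y$, equals $1$ at $y=0$, and equals $8/(9\log9)>2/5$ at $y=1$. Apply this with $y=\frac53|F|^2$. We obtain
$$\frac1r\ge\oint\frac{|F|^2}{1-|F|^2}\ge-\frac{27}{40}\oint\log(1-|W|^2)\ge\frac{27}{40}\cdot\frac{\arccos^2(1/3)}{r+1}>\frac{1.022}{r+1}.$$
This is impossible for $r\ge50$. ∎

### 5.4 Proof of Theorem 3.3

Take $m=n+1+h$, let $U$ be as in (12), and put $B=\sqrt{2/3}\,U$. By the Fejér–Riesz theorem, $1-|B|^2=|A|^2$ on the circle for a real polynomial $A$ with no zero in the closed disc. For $0\le y\le1$, the power series of the logarithm gives
$$-\log(1-2y/3)\le2y/3+(\log3-2/3)y^2.$$
Since $m\ge2$, (12) gives $\oint|U|^4\le3/(4m)$. Therefore
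$$-\log A(0)^2=-\oint\log(1-|B|^2)\le\frac1m\Big(\frac23+\frac34\Big(\log3-\frac23\Big)\Big)<\frac1m.$$
Thus $A(0)^2\ge1-1/n$. Lemmas 5.1 and 5.2 give $\operatorname{Var}\,(\mu*U)[f]\le\frac32\operatorname{Var}\hat f$.

The sequence $\mu*U$ is non-negative, and it equals $1/m$ at the $n+1$ indices $h,\dots,m-1$. The autocovariances are non-negative, so discarding the other indices cannot increase the variance. Hence
$$\operatorname{Var}\,(\mu*U)[f]\ge\Big(\frac{n+1}m\Big)^2\operatorname{Var}\tilde f_n,$$
which proves the first claim.

Under (S), the upper bound $3/2+o(1)$ follows by conditioning on $(T,w)$ and using $\mathbb Eh=o(n)$. For the lower bound, take the extremal chain in the proof of Theorem 2.1 with $\kappa=1$. With $A,B$ as in (6), its spectral density is $|A|^{-2}=\sum_{i\ge0}|B|^{2i}$. This has non-negative Fourier coefficients by Lemma 5.3(i), so the chain belongs to the class considered. Since $\operatorname{Var}\tilde f_n\ge\sigma_n^2$, its variance ratio is at least $1/\sin^21-o(1)$. ∎
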